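# Round Linear Forms, Random Faces, and Worst-Case Optimal Formulations for Planar Convex Subsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Queyranne and Wolsey gave a linear programming formulation of size $O(m^3)$ for the convex subsets of $m$ points in the plane. We extend their theorem to a trade-off between size and number of binary variables, and prove that the trade-off is optimal. For $0\le q\le\lceil\log_2 m\rceil$, every point set has a linear formulation with $q$ binary variables and $O(m^3/2^q)$ variables, constraints and nonzero coefficients. Some point sets, on three lines or in general position, require $\Omega(m^3/2^q)$ constraints. In particular, the worst-case extension complexity of the convex subset polytope is $\Theta(m^3)$. For convex subsets with exactly $K$ points, where $\varepsilon m\le K\le(1-\varepsilon)m$ and $\varepsilon>0$ is fixed, the worst-case size is $\Theta(m^4/2^q)$. The lower bounds remain true if second-order cone constraints, or semidefinite constraints of bounded order, are allowed.

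**Keywords:** convex subsets, convex polygons, extended formulation, extension complexity, binary variables

**AMS 2020 Mathematics Subject Classification:** 90C27, 90C11, 90C57, 52B12

## 1 Introduction

This paper concerns two families of polytopes, one geometric and one arithmetic.

(i) *Convex subset polytopes.* Let $X$ be a set of $m\ge2$ points in the plane, not necessarily in general position. A subset $S\subseteq X$ is *convex* if $S=X\cap\operatorname{conv}S$. Let $P(X)\subseteq\mathbb R^X$ be the convex hull of the incidence vectors $z$ of the nonempty convex subsets, and define $P_K(X)$ in the same way for those with exactly $K$ points. A convex subset of maximum weight can be found in $O(m^3)$ time by dynamic programming [3, 8]. Queyranne and Wolsey [14, Theorem 4 and Corollary 5] turned these recursions into linear formulations of size $O(m^3)$ for $P(X)$ and $O(m^3K)$ for $P_K(X)$. To our knowledge these are the smallest known in general. They have not been known to be optimal, and the dimension of $P(X)$ gives a lower bound of only $\Omega(m)$.

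(ii) *Polytopes of linear forms.* Fix integer linear forms $L_1,\dots,L_s$ and a finite set $Y\subset\mathbb Z^d$. Encode each $y\in Y$ by $s$ unit vectors that indicate the values $L_1(y),\dots,L_s(y)$, and take the convex hull. Listing the vertices gives a formulation of size $|Y|$. We show that this is optimal up to a constant factor whenever the forms satisfy a condition called *roundness* (Theorem 5).

Polytopes of the second family occur as faces of polytopes of the first. This gives the lower bound in our main result, Theorem 8:

> For $0\le q\le\lceil\log_2m\rceil$, the smallest linear formulation of $P(X)$ with $q$ binary variables has size $\Theta(m^3/2^q)$ in the worst case over $X$.

For $q=0$, the bound of [14] is therefore optimal among all linear extended formulations. This holds even though only the $m$ point variables have to be represented. For larger $q$, each binary variable halves the worst-case size, down to $\Theta(m^2)$. Our formulation is also sparse: for $q=0$ it has $O(m^3)$ nonzero coefficients, whereas that of [14] has one for every point in every triangle, $O(m^4)$ in all.

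The closest lower bound we know is due to Chi [5, Theorem 1.5]. It states that an acyclic digraph whose paths spell the vertex sequences of all convex polygons needs cubic size in the worst case. That bound concerns digraphs and vertex sequences, and does not cover general linear programs or the projection to point variables. Kwan, Sauermann and Zhao [12] constructed low-dimensional polytopes whose extension complexity is nearly linear in the number of vertices.

Our proof is a weighted rectangle count in the sense of [10, 17]; see [13] for a recent use of such counts. The treatment of nonlinear constraints through chains of faces follows Saunderson [15], who extended work of Fawzi [9] and Averkov [1]. The new ingredient is the random family of faces built in Section 3.

Section 2 defines formulations. Section 3 proves the lower bound for round forms. Section 4 gives the formulation for convex subsets, the matching point sets, and the results for $K$-point sets. Section 5 lists what remains open.

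## 2 Formulations with Binary Variables and Convex Constraints

We use the model of mixed-integer formulations in [4], with binary variables and with convex constraints allowed. Consider a set
$$Q=\{u\in E:\ G_\nu(u)\in\Gamma_\nu\ \text{ for }\nu=1,\dots,N\},\qquad N\ge1,$$
where $E$ is an affine subspace of some $\mathbb R^D$, the maps $G_\nu$ are affine, and the $\Gamma_\nu$ are closed convex sets of finite dimension. Designate $q$ coordinates of $u$, and call $u\in Q$ *feasible* if these coordinates lie in $\{0,1\}$. Together with an affine map $\pi$, these data are a *formulation* of a polytope $P$ if
$$P=\operatorname{conv}\{\pi(u):u\text{ feasible}\}.$$
Its *size* is $N$. Equations and continuous variables are not counted, and the coefficients are arbitrary reals. The formulation is *linear* if every $\Gamma_\nu$ is $[0,\infty)$. The least size of a linear formulation with $q=0$ is the *extension complexity* of $P$.

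The *depth* of a formulation is the largest number of members in a chain of nonempty faces of one of the $\Gamma_\nu$. A linear inequality has depth 2, a second-order cone of any dimension has depth at most 3, and the cone of positive semidefinite matrices of order $r$ has depth $r+1$.

Every vertex of $P$ is the image of a feasible point. Also, if an affine map sends a face of $P$ onto $P'$, then adding the equation of that face to $E$ gives a formulation of $P'$ with the same size, depth and $q$.

Suppose we are given points $u^y\in Q$ indexed by a finite set $Y$. For $W\subseteq Y$, let $\Phi_\nu(W)$ be the smallest face of $\Gamma_\nu$ containing $G_\nu(u^y)$ for all $y\in W$, with $\Phi_\nu(\emptyset)=\emptyset$. The next lemma is the standard link between faces and constraints (compare [10, 15]).

**Lemma 1.** *Let $f$ be an affine function that is nonnegative on $Q$, and let $Z=\{y\in Y:f(u^y)=0\}$. For each $x\in Y\setminus Z$ there is a $\nu$ with $G_\nu(u^x)\notin\Phi_\nu(Z)$.*

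*Proof.* This is clear if $Z=\emptyset$. Otherwise let $\bar u$ be the average of the $u^y$ with $y\in Z$. The smallest face containing $G_\nu(\bar u)$ is $\Phi_\nu(Z)$, so $G_\nu(\bar u)$ lies in its relative interior. If $G_\nu(u^x)\in\Phi_\nu(Z)$ for all $\nu$, then $\bar u+\varepsilon(\bar u-u^x)\in Q$ for small $\varepsilon>0$. At this point $f$ equals $-\varepsilon f(u^x)<0$, a contradiction. $\square$

## 3 Round Linear Forms

Let $L_1,\dots,L_s$ be linear forms on $\mathbb R^d$ with integer coefficients, where $d\ge2$, and write $L(v)=(L_1(v),\dots,L_s(v))$. Borrowing a term from matroid theory, we call $L$ *round* if

$$\text{the supports of $L(v)$ and $L(v')$ intersect for all nonzero } v,v'\in\mathbb R^d. \tag{1}$$

We assume (1) throughout this section. It implies that $L$ is injective. It also implies that no $L(v)$ has exactly one nonzero entry: if the support were $\{i\}$, any $v'\ne0$ with $L_i(v')=0$ would violate (1).

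For a finite nonempty set $Y\subset\mathbb Z^d$ and $y\in Y$, let $\chi(y)$ be the 0/1 vector whose coordinate $(i,a)$, for $a\in L_i(Y)$, is 1 exactly when $L_i(y)=a$. Put
$$\Pi(Y)=\operatorname{conv}\{\chi(y):y\in Y\}.$$
This polytope has $|Y|$ vertices. We will construct for each vertex $\chi(x)$ a random face that avoids it (Section 3.1) and show that the face contains many other vertices (Section 3.2). As a result, each constraint can serve in Lemma 1 for only a bounded expected number of vertices $x$ (Section 3.3).

### 3.1 A family of valid inequalities

Let $\mathbb T=\mathbb R/\mathbb Z$ and $e(\alpha)=\exp(2\pi\mathrm i\alpha)$. For $\alpha\in\mathbb T$, let $\|\alpha\|$ be its distance from $0$. For $\alpha\in\mathbb T^d$, let $\|\alpha\|$ be the largest such distance over the coordinates. We choose the following objects in order. All of them depend only on $L$.

*Tolerances.* Choose a finite set $R$ of nonzero integer vectors spanning the orthogonal complement of $L(\mathbb R^d)$. This complement is nontrivial, since $L(\mathbb R^d)$ contains no coordinate vector. Put
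$$\delta=\frac1{3\max_{\rho\in R}\|\rho\|_1},\qquad \delta'=\frac{\delta}{\max_i\|L_i\|_1},$$
where $\|L_i\|_1$ is the sum of the absolute values of the coefficients of $L_i$.

*A trigonometric polynomial.* Choose $h\ge1$ with $(2h+1)^{-d}>\cos^{2h}(\pi\delta')$. Let $\Xi=\{-h,\dots,h\}^d$ and
$$\psi(\alpha)=\prod_{l=1}^d\cos^{2h}(\pi\alpha_l)-\cos^{2h}(\pi\delta')=\sum_{\xi\in\Xi}\hat\psi(\xi)\,e(\xi\cdot\alpha).$$
The product has nonnegative Fourier coefficients, and its constant term is $\big(\binom{2h}{h}4^{-h}\big)^d\ge(2h+1)^{-d}$. Hence
$$\hat\psi\ge0,\qquad\beta:=\hat\psi(0)>0,\qquad\sum_\xi\hat\psi(\xi)\le1,\qquad\psi(\alpha)\le\mathbf 1[\|\alpha\|\le\delta']. \tag{2}$$

*Colors.* For each subset of $\Xi$ that does not span $\mathbb R^d$, choose a nonzero integer vector orthogonal to it. Let $V$ be the finite set of chosen vectors. The *colors* are the elements of $V\cup\{0\}$.

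*Offsets.* An *assignment* is a map $\sigma:\{1,\dots,s\}\to V\cup\{0\}$. For $v\in V$, define $c^{\sigma,v}\in\mathbb Z^s$ by
$$c^{\sigma,v}_i=\begin{cases}L_i(v)&\text{if }\sigma(i)=v,\\0&\text{otherwise.}\end{cases}$$
Call $\sigma$ *coherent* if $c^{\sigma,v}\in L(\mathbb R^d)$ for every $v\in V$. For each incoherent $\sigma$, choose $v\in V$ and $\rho\in R$ with $\rho\cdot c^{\sigma,v}\ne0$. Reserve $2ds$ new indices $j$ for this $\sigma$, and for each of them set
$$\eta_{j,v}=\frac1{2\,\rho\cdot c^{\sigma,v}},\qquad\eta_{j,v'}=0\ \text{ for every other color }v'.$$
Number all the reserved indices $1,\dots,k$.

Now let $\theta\in\mathbb T^k$. Say that an integer $a$ *matches the color $v$ at $i$* if
$$\|\theta_ja-\eta_{j,v}L_i(v)\|\le\delta \tag{3}$$
holds with fewer than $2d$ exceptional indices $j$. Define the *gain* of $v$ at $i$ to be $1/|\operatorname{supp}L(v)|$ if $L_i(v)\ne0$, and $0$ otherwise. Let $\varphi_i(a)$ be the largest gain of a color that $a$ matches at $i$, with $\varphi_i(a)=-s$ if there is no such color. Finally, put
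$$F_\theta(y)=1-\sum_{i=1}^s\varphi_i(L_i(y))\qquad(y\in\mathbb Z^d).$$

**Lemma 2.** *For every $\theta\in\mathbb T^k$:*

(i) *$F_\theta\ge0$ on $\mathbb Z^d$;*

(ii) *$F_\theta(0)=1$;*

(iii) *$F_\theta(y)=0$ if, for some $v\in V$, the inequality $\|\theta_jy-\eta_{j,v}v\|\le\delta'$ holds with fewer than $2d$ exceptional indices $j$.*

*Proof.* We first show that if $y\in\mathbb Z^d$ and $L_i(y)$ matches $\sigma(i)$ at $i$ for every $i$, then $\sigma$ is coherent. Suppose not, and let $v,\rho$ be the vectors chosen for $\sigma$. The $s$ matches have fewer than $2ds$ exceptions in total, so some index $j$ reserved for $\sigma$ is exceptional for none of them. Since $\rho\cdot L(y)=0$,
$$\frac12=\big\|\eta_{j,v}\,\rho\cdot c^{\sigma,v}\big\|=\Big\|\sum_i\rho_i\big(\theta_jL_i(y)-\eta_{j,\sigma(i)}L_i(\sigma(i))\big)\Big\|\le\delta\|\rho\|_1\le\frac13,$$
a contradiction.

(i) If some $L_i(y)$ matches no color at $i$, then $F_\theta(y)\ge1+s-(s-1)>0$. Otherwise the colors of largest gain form a coherent assignment $\sigma$. The vectors $c^{\sigma,v}$, $v\in V$, lie in $L(\mathbb R^d)$ and have pairwise disjoint supports. By (1), at most one of them is nonzero. So at most one color contributes a positive gain, and its gains add up to at most 1.

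(ii) The integer $0$ matches the color $0$ at every $i$, so $\varphi_i(0)\ge0$. Suppose it matches a color $v$ at some $i$ with $L_i(v)\ne0$. Then the assignment $\sigma$ with $v$ at $i$ and $0$ elsewhere is coherent. But $c^{\sigma,v}$ has exactly one nonzero entry, which is impossible in $L(\mathbb R^d)$. Hence $\varphi_i(0)=0$ for all $i$.

(iii) Applying $L_i$ to $\theta_jy-\eta_{j,v}v$ shows that $L_i(y)$ matches $v$ at $i$, for every $i$. The gains of $v$ add up to 1, so $F_\theta(y)\le0$. Equality follows from (i). $\square$

For each $x\in\mathbb Z^d$, the value $F_\theta(y-x)$ is an affine function of $\chi(y)$, namely
$$1-\sum_{i,a}\varphi_i(a-L_i(x))\,\chi_{i,a}. \tag{4}$$
By Lemma 2, this function is nonnegative on $\Pi(Y)$, and it is positive at $\chi(x)$ when $x\in Y$.

### 3.2 Random faces contain many vertices

Call a finite set $U\subset\mathbb Z^d$ *regular* if, for each $\xi\in\Xi$, the map $y\mapsto\xi\cdot y$ is either constant or injective on $U$. Subsets of regular sets are regular. The following variant of the sunflower lemma of Erdős and Rado [7] is proved in the Appendix.

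**Lemma 3.** *Every finite nonempty set $T\subset\mathbb Z^d$ has a regular subset with at least $|T|^{1/d}/|\Xi|$ points.*

From now on $\theta$ is uniformly distributed on $\mathbb T^k$, and $\gamma=(\beta/2)^k$.

**Lemma 4.** *There is a constant $C_1$, depending only on $L$, such that for every regular set $U$ and every $x\in U$,*
$$\Pr\Big[\,\big|\{y\in U:F_\theta(y-x)=0\}\big|<\gamma|U|\,\Big]\le C_1|U|^{-2d}.$$

*Proof.* Taking $C_1\ge1$, we may assume $|U|\ge2$. The vectors $\xi\in\Xi$ that are constant on $U$ are orthogonal to the difference of two points of $U$. They therefore do not span $\mathbb R^d$, and some $v\in V$ is orthogonal to all of them. Say that $y\in U$ *passes test $j$* if
$$\|\theta_j(y-x)-\eta_{j,v}v\|\le\delta'.$$

Fix $j$ and a nonempty set $W\subseteq U$. By (2), the number of points of $W$ that pass test $j$ is at least
$$\sum_{y\in W}\psi\big(\theta_j(y-x)-\eta_{j,v}v\big)=\sum_{\xi\in\Xi}\hat\psi(\xi)\,e(-\eta_{j,v}\,\xi\cdot v)\sum_{y\in W}e\big(\theta_j\,\xi\cdot(y-x)\big).$$
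If $\xi$ is constant on $U$, then $\xi\cdot v=\xi\cdot(y-x)=0$, and its term equals $\hat\psi(\xi)|W|$. These terms add up to at least $\beta|W|$.

For every other $\xi$, the integers $\xi\cdot(y-x)$, $y\in W$, are distinct. The inner sum then has $L^2$ norm $\sqrt{|W|}$ as a function of $\theta_j$. By (2) and the triangle inequality, the sum of all these other terms has $L^2$ norm at most $\sqrt{|W|}$. Chebyshev's inequality gives
$$\Pr\big[\text{fewer than }\tfrac\beta2|W|\text{ points of }W\text{ pass test }j\big]\le\frac4{\beta^2|W|}. \tag{5}$$

Now put $W_0=U$ and perform steps $j=1,\dots,k$. If at least $\frac\beta2|W_{j-1}|$ points of $W_{j-1}$ pass test $j$, let $W_j$ be the set of those that pass. Otherwise let $W_j=W_{j-1}$, and say that step $j$ *fails*. In either case $|W_j|\ge(\beta/2)^j|U|\ge\gamma|U|$.

The set $W_{j-1}$ is determined by $\theta_1,\dots,\theta_{j-1}$. By (5), step $j$ fails with conditional probability at most $4/(\beta^2\gamma|U|)$. So the probability that at least $2d$ steps fail is at most
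$$\binom k{2d}\Big(\frac4{\beta^2\gamma|U|}\Big)^{2d}.$$
If fewer steps fail, Lemma 2(iii) gives $F_\theta(y-x)=0$ for every $y\in W_k$. $\square$

### 3.3 Counting constraints

Lemmas 1 to 4 now give the combinatorial result on which our geometric lower bounds rest.

**Theorem 5.** *For every round $L$ and every $\ell\ge2$ there is a constant $c>0$ with the following property. For every finite nonempty $Y\subset\mathbb Z^d$, each formulation of $\Pi(Y)$ with $q$ binary variables and depth at most $\ell$ has size at least $c|Y|/2^q$.*

*Proof.* For each $y\in Y$, choose a feasible $u^y$ with $\pi(u^y)=\chi(y)$. There is a set $Y'\subseteq Y$ with $|Y'|\ge|Y|/2^q$ on which the binary coordinates of $u^y$ are constant. Fix these coordinates by equations. The resulting set $Q$ contains $u^y$ for all $y\in Y'$ and satisfies $\pi(Q)\subseteq\Pi(Y)$.

For $x\in Y'$, define the random set
$$Z_x=\{y\in Y':F_\theta(y-x)=0\},$$
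and let $\mathcal E_{\nu,x}$ be the event that $G_\nu(u^x)\notin\Phi_\nu(Z_x)$. Apply Lemma 1 to the composition of (4) with $\pi$. It shows that, for every $\theta$ and $x$, at least one of the events $\mathcal E_{\nu,x}$ occurs. Thus
$$|Y'|\le\sum_{\nu=1}^N\ \sum_{x\in Y'}\Pr[\mathcal E_{\nu,x}]. \tag{6}$$

Fix $\nu$. We claim that every nonempty $T\subseteq Y'$ contains a point $x$ with
$$\Pr[\mathcal E_{\nu,x}]\le\frac{C_2}{|T|^2},\qquad\text{where }C_2=C_1\big(|\Xi|\gamma^{1-\ell}\big)^{2d}. \tag{7}$$
Start with the regular set $U\subseteq T$ given by Lemma 3. As long as there is a subset $U'\subseteq U$ with $|U'|\ge\gamma|U|$ and $\Phi_\nu(U')\ne\Phi_\nu(U)$, replace $U$ by $U'$. Each replacement strictly shrinks a nonempty face, so there are at most $\ell-1$ of them. The final set $U$ is regular and satisfies $|U|\ge\gamma^{\ell-1}|T|^{1/d}/|\Xi|$.

Take any $x\in U$. If $|Z_x\cap U|\ge\gamma|U|$, then
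$$G_\nu(u^x)\in\Phi_\nu(U)=\Phi_\nu(Z_x\cap U)\subseteq\Phi_\nu(Z_x),$$
and $\mathcal E_{\nu,x}$ does not occur. Lemma 4 now gives (7).

Apply (7) to $T=Y'$, remove the point obtained, and repeat until $T$ is empty. The events $\mathcal E_{\nu,x}$ do not depend on $T$, so
$$\sum_{x\in Y'}\Pr[\mathcal E_{\nu,x}]\le C_2\sum_{t\ge1}t^{-2}<2C_2.$$
By (6), $N\ge|Y'|/(2C_2)\ge|Y|/(2^{q+1}C_2)$. $\square$

*Remark.* The forms $y_1,\ y_2,\ y_1+y_2$ are round, so on $Y=\{1,\dots,n\}^2$ they define a polytope of dimension $O(n)$ and extension complexity $\Theta(n^2)$. Without the third form, roundness fails and the polytope is a product of two simplices, with only $2n$ facets.

## 4 Geometric Applications

By a *polygon* we mean the convex hull of a nonempty subset of $X$. A single point is a polygon with no edges, and a segment is a polygon with two opposite edges. The nonempty convex subsets of $X$ are exactly the sets $X\cap C$ with $C$ a polygon. As in [14], the *base* of a polygon is the leftmost of its lowest vertices.

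### 4.1 A Formulation with $q$ Binary Variables

The construction in [14] uses a different network for each base and combines them by Balas's disjunctive principle [2]. We use one network for all bases, so that several bases can share a copy of it. The network processes edges in order of direction, a familiar device in this area [5, 6]. Bases that share a copy are distinguished by binary codes, as in the logarithmic formulations of Vielma and Nemhauser [16].

For distinct $p,r\in X$, let $\alpha(p,r)\in[0,2\pi)$ be the polar angle of $r-p$. For each $p$, list the distinct values among $\alpha(p,r)$ and $\alpha(r,p)$, $r\ne p$, as $\alpha_{p,1}<\dots<\alpha_{p,n_p}$. Let $i(p,r)$ be the index of $\alpha(p,r)$ in this list. The network $\mathcal D$ has nodes $(p,i)$ for $p\in X$ and $0\le i\le n_p$, and two kinds of arcs:

- a *rotation arc* from $(p,i-1)$ to $(p,i)$, labeled $\alpha_{p,i}$;
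- for each ordered pair of distinct points $p,r$, an *edge arc* from $(p,i-1)$ to $(r,j)$, labeled $\alpha(p,r)$, where $\alpha_{p,i}=\alpha_{r,j}=\alpha(p,r)$.

Arcs entering $(p,i)$ have label $\alpha_{p,i}$, and arcs leaving it have label $\alpha_{p,i+1}$. Labels therefore increase strictly along paths, and $\mathcal D$ is acyclic. It has $O(m^2)$ nodes and arcs.

A closed polygonal walk has strictly increasing edge directions in $[0,2\pi)$ exactly when it runs once counterclockwise through the vertices of a convex polygon, starting at the base. Hence the paths from $(p,0)$ to $(p,n_p)$ correspond bijectively to the polygons with base $p$. The next lemma reads membership in the polygon from the nodes of its path.

**Lemma 6.** *Let $C$ be a polygon and $x\in X$. The path of $C$ visits exactly one of the nodes $(p,i(p,x))$, $p\ne x$, if $x\notin C$, and none of them if $x\in C$.*

*Proof.* The path visits no node $(p,i)$ unless $p$ is a vertex of $C$. For a vertex $p$ and $i\ge1$, it visits $(p,i)$ exactly when $\alpha_{p,i}$ lies in the counterclockwise interval from the direction of the incoming edge, included, to that of the outgoing edge, excluded. If $C=\{p\}$, this interval is the whole circle. Equivalently, the directed line through $p$ with direction $\alpha_{p,i}$ has $C$ in its closed left half-plane, and $p$ is the last point of $C$ on that line.

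If $x\in C$, this fails for the line from $p$ to $x$, because $x$ comes after $p$. If $x\notin C$, then $C$ subtends an angle smaller than $\pi$ at $x$. So exactly one directed line meets $C$, then passes through $x$, and has $C$ in its closed left half-plane. The last point of $C$ on this line is a vertex, and it is the only $p$ that qualifies. $\square$

Let $0\le q\le\lceil\log_2m\rceil$. Partition $X$ into $\lceil m/2^q\rceil\le2m/2^q$ groups $X_g$ of at most $2^q$ points each. Give the points $p$ within each group distinct codes $b^p\in\{0,1\}^q$. For each group, take a copy of $\mathcal D$ with arc flows $f^g$ and node throughputs $t^g$. The variables $w_p$, $y_{pr}$ and $z_x$ will indicate the base, the edges and the points of the polygon. The formulation is

$$t^g_{p,i}=\sum_{a\text{ entering }(p,i)}f^g_a+\mathbf 1[p\in X_g,\ i=0]\,w_p\qquad\text{for all }g,p,i; \tag{8}$$

$$t^g_{p,i}=\sum_{a\text{ leaving }(p,i)}f^g_a+\mathbf 1[p\in X_g,\ i=n_p]\,w_p\qquad\text{for all }g,p,i; \tag{9}$$

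$$\sum_{p\in X}w_p=1,\qquad\sum_{p\in X}w_p\,b^p=b; \tag{10}$$

$$y_{pr}=\sum_gf^g_{pr},\qquad z_x=1-\sum_g\sum_{p\ne x}t^g_{p,i(p,x)}\qquad\text{for all }p\ne r\text{ and all }x; \tag{11}$$

$$f,w\ge0,\qquad b\in\{0,1\}^q. \tag{12}$$

Here $f^g_{pr}$ is the flow on the edge arc of the pair $(p,r)$. Each copy contributes $O(m^2)$ variables, constraints and nonzero coefficients, and (10) adds $O(m^2)$ more. The total is $O(m^3/2^q)$.

Every polygon gives a feasible solution, by sending one unit along its path in the copy of its base. Conversely, take any feasible solution. Since $b$ is a vertex of the unit cube, (10) forces $b^p=b$ whenever $w_p>0$. Each group thus contains at most one such $p$.

The flow in a copy is therefore either zero, or a flow of value $w_p$ from $(p,0)$ to $(p,n_p)$ for a single point $p$. As $\mathcal D$ is acyclic, it decomposes into paths between these two nodes. By Lemma 6, $(w,y,z)$ is a convex combination of the base, edge and point incidence vectors of polygons.

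So (8)–(12) is a formulation of $P(X)$. It also models every objective that is linear in $(w,y,z)$, including perimeter and, by the shoelace formula, area.

### 4.2 Point Sets That Require This Size

Let $\kappa\in\{3,5\}$ and $n\ge1$. Put $\omega_i=(\cos\frac{2\pi i}\kappa,\sin\frac{2\pi i}\kappa)$, with indices modulo $\kappa$. Consider the $\kappa(6n+2)$ points
$$A_i(t)=\frac{\omega_i}t\quad(2n\le t\le4n),\qquad B_i(t)=\frac{\omega_i+\omega_{i+1}}{t+\frac12}\quad(4n\le t\le8n),$$
where $t$ is an integer. Since $\kappa$ is odd, they lie on $\kappa$ lines through the origin. For $a\in\{2n,\dots,4n\}^\kappa$, let
$$\Delta(a)=\operatorname{conv}\{A_1(a_1),\dots,A_\kappa(a_\kappa)\}.$$

Let $\lambda_i$ be the linear function with $\lambda_i(\omega_i)=a_i$ and $\lambda_i(\omega_{i+1})=a_{i+1}$. The line through $A_i(a_i)$ and $A_{i+1}(a_{i+1})$ is $\{\lambda_i=1\}$. We have $\omega_{i-1}+\omega_{i+1}=\tau\omega_i$ with $\tau=2\cos(2\pi/\kappa)<1$, and so
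$$\lambda_i(\omega_{i-1})=\tau a_i-a_{i+1}<4n-2n\le a_{i-1}.$$
Thus the closed walk through the points $A_i(a_i)$, which winds once around the origin, turns strictly left at each of them. It is the boundary of $\Delta(a)$, and the origin is an interior point. In the cone spanned by $\omega_i$ and $\omega_{i+1}$, the polygon $\Delta(a)$ is given by $\lambda_i\le1$. Moreover,
$$\lambda_i(A_i(t))=\frac{a_i}t,\qquad\lambda_i(B_i(t))=\frac{a_i+a_{i+1}}{t+\frac12}. \tag{13}$$

Form $X$ from the points $A_i(t)$ and $B_i(t)$, together with a set $I$ of further points interior to $\Delta(4n,\dots,4n)$ and a set $J$ of points outside $\Delta(2n,\dots,2n)$. We choose $I$ and $J$ on the same $\kappa$ lines; either may be empty. By (13), the convex subset $S(a)=X\cap\Delta(a)$ is
$$S(a)=I\cup\{A_i(t):t\ge a_i\}\cup\{B_i(t):t\ge a_i+a_{i+1}\}, \tag{14}$$
where $i$ ranges over all indices. Hence
$$|S(a)|=|I|+\kappa(12n+2)-3\sum_ia_i. \tag{15}$$

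No point of $X$ other than the vertices of $\Delta(a)$ lies on its boundary. Therefore (14) remains true after any sufficiently small perturbation of $X$. The rest of the argument uses only (14) and (15), so it also applies to a set in general position.

**Lemma 7.** *Let $L$ consist of the $2\kappa$ forms $a_i$ and $a_i+a_{i+1}$, and let $Y=\{2n,\dots,4n\}^\kappa$. An affine map sends a face of $P(X)$ onto $\Pi(Y)$. If $Y_K=\{a\in Y:|S(a)|=K\}$ is nonempty, an affine map sends a face of $P_K(X)$ onto $\Pi(Y_K)$.*

*Proof.* In either polytope, first pass to the face on which $z_{A_i(4n)}=1$ for all $i$. Let $S$ be the convex subset corresponding to a vertex $z$ of this face, and let $a_i$ be the least $t$ with $A_i(t)\in S$. By convexity, $S\supseteq S(a)$. In particular, $S$ contains $A_i(t)$ exactly when $t\ge a_i$, so
$$a_i=4n+1-\sum_tz_{A_i(t)}.$$
By (15), $|S|-|S(a)|$ is then an affine function of $z$. It is nonnegative on the face, and it vanishes at a vertex exactly when $S=S(a)$. Its zero set is a face whose vertices correspond to the sets $S(a)$ with $a\in Y$, or with $a\in Y_K$, respectively.

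On these vertices, (14) gives
$$z_{A_i(t)}-z_{A_i(t-1)}=\mathbf 1[a_i=t],\qquad z_{B_i(t)}-z_{B_i(t-1)}=\mathbf 1[a_i+a_{i+1}=t],$$
where variables with an index out of range are read as zero. These differences are the coordinates of $\chi(a)$. $\square$

To check roundness, say that two vectors $v,v'\in\mathbb R^\kappa$ *touch* if their supports intersect or contain cyclically adjacent indices. If they touch, then one of the forms of Lemma 7 is nonzero on both. Indeed, a common index $i$ gives the form $a_i$. If the supports are disjoint, then adjacent indices $i,i+1$, one from each support, give the form $a_i+a_{i+1}$.

Now take $\kappa=3$. Any two nonzero vectors touch, so $L$ is round. Given $m\ge24$, let $n=\lfloor(m-6)/18\rfloor$, $I=\emptyset$ and $|J|=m-18n-6$. Then $|X|=m$ and $|Y|=(2n+1)^3=\Omega(m^3)$. By Lemma 7 and Theorem 5, every formulation of $P(X)$ of bounded depth with $q$ binary variables has size $\Omega(m^3/2^q)$. The values $m<24$ are covered by reducing the constant, since $N\ge1$. Together with Section 4.1, this proves our main result.

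**Theorem 8.** *Let $m\ge2$.*

(i) *For every set $X$ of $m$ points in the plane and every integer $0\le q\le\lceil\log_2m\rceil$, the system (8)–(12) is a linear formulation of $P(X)$ with $q$ binary variables and $O(m^3/2^q)$ variables, constraints and nonzero coefficients.*

(ii) *There is a set $X$ of $m$ points on three concurrent lines, and also one in general position, such that for all $q\ge0$ and $\ell\ge2$, every formulation of $P(X)$ with $q$ binary variables and depth at most $\ell$ has size at least $c_\ell\,m^3/2^q$. The constant $c_\ell>0$ depends only on $\ell$.*

*In particular, the largest extension complexity of $P(X)$ over all sets of $m$ points is $\Theta(m^3)$.*

### 4.3 Convex $K$-Point Sets

Both constructions extend to subsets of prescribed cardinality $K$, where $1\le K\le m$.

For the upper bound, let $\mu(p,i)$ be the number of points $x\ne p$ with $i(p,x)=i$. By Lemma 6, the sum of $\mu$ over the nodes on the path of a polygon $C$ is $m-|X\cap C|$. Attach to each node a counter with values $0,\dots,m-K$, and let each arc increase the counter by the value of $\mu$ at its head. Put the source for base $p$ at $(p,0)$ with counter $0$, and its sink at $(p,n_p)$ with counter $m-K$.

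The expanded network is acyclic and has size $O(m^2(m-K+1))$. Its paths from the source of $p$ to the sink of $p$ correspond to the polygons with base $p$ that contain exactly $K$ points. Section 4.1 applies to this network, with the sums in (11) also taken over the counter.

For the lower bound, take $\kappa=5$. Assume $M:=\min\{K,m-K\}\ge25$, since smaller values are again covered by the constant. Put
$$n=\Big\lfloor\frac{M-10}{15}\Big\rfloor,\qquad|I|=K-15n-10,\qquad|J|=m-K-15n.$$
Then $|X|=m$, and by (15) we have $|S(a)|=K$ exactly when $\sum_ia_i=15n$. Write such vectors as
$$a=(3n,\dots,3n)+(y_1,\,y_2,\,y_3,\,y_4,\,-y_1-y_2-y_3-y_4).$$
Up to additive constants, which only rename coordinates of $\Pi(Y_K)$, the ten forms of Lemma 7 become integer linear forms in $y\in\mathbb Z^4$.

These forms are round. To see this, take two nonzero vectors in $\mathbb R^5$ with coordinate sum zero. Each has at least two nonzero entries. If their supports are disjoint, then together they cover at least four vertices of the 5-cycle. Such a vertex set induces a connected subgraph, so some edge joins the two supports. In every case the two vectors touch.

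All integer vectors $y$ with $|y_1|,\dots,|y_4|\le n/4$ give points of $Y_K$, so $|Y_K|=\Omega(M^4)$. Lemma 7 and Theorem 5 now yield the following.

**Corollary 9.** *Let $m\ge2$, $1\le K\le m$ and $0\le q\le\lceil\log_2m\rceil$. For every set $X$ of $m$ points in the plane, $P_K(X)$ has a linear formulation with $q$ binary variables and size $O(m^3(m-K+1)/2^q)$. For some sets $X$, on five concurrent lines or in general position, every formulation with $q$ binary variables and depth at most $\ell$ has size at least $c'_\ell\min\{K,m-K\}^4/2^q$, where $c'_\ell>0$ depends only on $\ell$.*

*In particular, for fixed $\varepsilon>0$ and $\varepsilon m\le K\le(1-\varepsilon)m$, the worst-case minimum size of a linear formulation is $\Theta(m^4/2^q)$.*

For $q=0$, the bound $O(m^3K)$ of [14] is thus optimal in this range of $K$. When $m-K=o(m)$, Corollary 9 gives a smaller formulation.

## 5 Concluding Remarks

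The three factors of $m$ in the known dynamic programs for convex subsets come from the base and from the two ends of the current edge. Theorem 8 shows that, in the worst case, no linear formulation avoids any of them. Binary variables can remove the factor due to the base, at the rate of a factor 2 per variable, and no better rate is possible.

The lower bounds concern exact formulations. They do not bound the running time of general algorithms, and their constants are very small. They do not cover general integer variables or semidefinite constraints of unbounded order.

The optimal size remains open for $q>\lceil\log_2m\rceil$, and for $P_K(X)$ when $K$ or $m-K$ is $o(m)$. We also do not know whether the bound $O(m^3K)$ of [14] for polygons with exactly $K$ vertices is optimal as $K$ grows.

## Appendix

*Proof of Lemma 3.* We adapt the usual proof of the sunflower lemma (see, e.g., [11]). We show by induction on $r\ge1$ that if $T$ lies in an affine subspace of dimension $r$, then it has a regular subset with at least $|T|^{1/r}/|\Xi|$ points. The lemma is the case $r=d$.

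If $r=1$ or $|T|=1$, then $T$ itself is regular. Otherwise let $\Xi^*$ be the set of $\xi\in\Xi$ that are not constant on $T$. It is nonempty, because $\Xi$ contains the coordinate vectors.

Suppose that some $\xi\in\Xi^*$ is constant on a set $T'\subseteq T$ with $|T'|\ge|T|^{(r-1)/r}$. Then $T'$ lies in an affine subspace of dimension $r-1$. By induction it has a regular subset of size at least $|T'|^{1/(r-1)}/|\Xi|\ge|T|^{1/r}/|\Xi|$.

If there is no such $\xi$, choose points of $T$ one at a time. After choosing $y$, delete every point $y'$, including $y$, that satisfies $\xi\cdot y'=\xi\cdot y$ for some $\xi\in\Xi^*$. Each round deletes fewer than $|\Xi|\,|T|^{(r-1)/r}$ points, so at least $|T|^{1/r}/|\Xi|$ points are chosen. On the chosen set, every $\xi\in\Xi^*$ is injective and every other $\xi\in\Xi$ is constant. $\square$
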